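# Cascade Races: Universal Cut-Safe Rewiring and Its $\log^2 n$ Price

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much label-free rewiring can lower effective resistance if it must protect the homophily of every labeling. Let $G$ be a connected $n$-node graph, unweighted or with weights in $[1,n^2]$. A weighted graph on the same nodes is *safe* if none of its cuts exceeds the corresponding cut of $G$. Using races between contagions, we construct in polynomial time one safe graph with $O(n)$ edges whose Laplacian dominates that of every safe graph up to a factor $O(\log^2 n)$. This factor is optimal already on the path. Against mesoscopic competitors, those routable in $G$ along paths of length at most $\ell$, the factor improves to $O(\min\{\ell,\log n\log 2\ell\})$ and the new edges span $O(\ell\log n)$ hops. We prove a matching worst-case lower bound for $\ell=O(\log n)$ and for $\ell\ge(\log n)^{1+\Omega(1)}$. In between, the bounds differ by a factor $O(\log\log n)$. Safe rewirings given by a function of the Laplacian can lose a factor $\Omega(n)$ on weighted graphs.

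## 1 Introduction

Message-passing networks transmit information poorly between nodes at high effective resistance (Black et al., 2023; Di Giovanni et al., 2023), and rewiring methods add edges to lower it. An added edge may also join two classes. A label-free method has to balance these effects without knowing where the class boundaries lie.

Chaitanya, Le and Ruiz (2026) propose to connect pairs that co-activate in short threshold cascades. They show that a node activated within $\ell$ steps at threshold $\kappa$ is joined to the seeds by $\kappa$ edge-disjoint paths of length at most $\ell$. Its resistance to the seeds is therefore at most $\ell/\kappa$. This bound describes the input graph, and it does not say how good the rewired graph is or could be. Their perfect-homophily theorems concern dense block models and simplified versions of the method. They report failures on cycles, grids and bottlenecks, and suggest combining cascades with bottleneck-oriented rewiring.

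We ask what the best such combination can achieve on an arbitrary graph. Protecting every labeling amounts to controlling every cut, so we look for one safe graph that is spectrally almost as strong as every safe competitor. The competitors may be chosen with knowledge of the labels and the task. For connected graphs with weights in $[1,n^2]$, we prove the following.

- One sparse, safe, local graph dominates all rewirings supported by paths of length at most $\ell$, up to a factor $O(\min\{\ell,\log n\log2\ell\})$ (Theorem 4.1). In the rewired graph this quantity replaces $\ell$ in the bound $\ell/\kappa$, for all cascades at once (Corollary 4.9).
- One sparse safe graph dominates all safe graphs up to $O(\log^2n)$ (Theorem 4.5). Every effective resistance in it is within this factor of the inverse edge connectivity of $G$.
- The second factor is optimal in the worst case. So is the first, except possibly when $\ell$ lies between $\log n$ and $(\log n)^{1+o(1)}$ (Theorem 4.10).

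We also derive a classification guarantee for Gaussian features that needs no random graph model (Corollary 4.7), and show that spectral filters cannot give comparable universality (Proposition 4.8).

## 2 Related Work

***Graph Rewiring.*** Existing methods target curvature (Topping et al., 2022), the spectral gap (Karhadkar et al., 2023), diffusion neighborhoods (Gasteiger et al., 2019) or resistance (Black et al., 2023; Miquel-Oliver et al., 2026). Barbero et al. (2024) emphasize the tension between connectivity, locality and sparsity. To our knowledge, none of these methods is known to control every cut while competing with every other rewiring that does so.

***Shortcut Graphs and Support Trees.*** Safe graphs are the *shortcut graphs* of Anari and Oveis Gharan (2015), whose work is the closest to ours. For a $k$-edge-connected graph with $k\ge7\log n$, they use an exponential-size convex program to find a cut-dominated positive definite matrix. Under it, some $\Omega(k)$-edge-connected set of edges has resistance $\operatorname{polylog}(k)/k$. They also show that in a $\log n$-edge-connected graph some edge may keep constant resistance. Their bound is stronger on the selected edges when $k$ is small. Ours covers all pairs and the whole quadratic form, with an actual graph computed in polynomial time.

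Herbster, Lever and Pontil (2008) attach a binary tree that multiplies cuts by $O(\log n)$ and makes all resistances $O(\log n)$. This anticipates our $\log^2 n$ resistance bound at connectivity one. Maggs et al. (2005) use hierarchical decompositions as preconditioners. Such trees readily give a nonlocal polylogarithmic version of Theorem 4.5 (Remark 4.6). Our contributions are the sharp factor, its dependence on $\ell$, and locality.

***Routing and Random Partitions.*** Our proofs borrow several ideas. Learning edge lengths to control congestion is due to Räcke (2008), and the telescoping of volume growth to Fakcharoenphol, Rao and Talwar (2004). Clustering by random start times follows Miller, Peng and Xu (2013). Mixing length with hop count follows Haeupler, Hershkowitz and Zuzic (2021), whose embeddings underlie the hop-constrained routing of Ghaffari, Haeupler and Zuzic (2021). The lower bound uses the Hilbert matrix, as in the classical lower bound for triangular truncation (Kwapień and Pełczyński, 1970).

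## 3 Preliminary Definitions

Throughout, $G=(V,E,w)$ is connected, with $n\ge4$ nodes, $m$ edges, weights $1\le w_e\le n^2$ and total weight $W$. Thus $2W\le n^4$. Paths are simple, and the length $|P|$ of a path is its number of edges. Logarithms are natural unless marked, and $C,c>0$ denote absolute constants. Running times count real arithmetic operations, including exponentials.

For a graph $H$ on $V$ with nonnegative weights and Laplacian $L_H$, write
$$\mathcal E_H(f)=f^\top L_Hf=\sum_{\{u,v\}}H_{uv}(f(u)-f(v))^2,\qquad \operatorname{cut}_H(S)=\mathcal E_H(\mathbf 1_S).$$
For $u\notin S$, the effective resistance is given by
$$1/R_H(S,u)=\min\{\mathcal E_H(f):f|_S=0,\ f(u)=1\}.$$
The edge connectivity $\lambda_G(u,v)$ is the least weight of a cut separating $u$ from $v$. For a labeling $y$, let $\operatorname{cut}_H(y)$ be the weight of cross-label edges. The homophily $h_H(y)$ is the fraction of the total weight on same-label edges.

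***Safe Rewirings.*** A graph $H$ is *safe* if $\operatorname{cut}_H(S)\le\operatorname{cut}_G(S)$ for all $S\subseteq V$. Summing over classes shows that this is equivalent to $\operatorname{cut}_H(y)\le\operatorname{cut}_G(y)$ for all labelings.

***Mesoscopic Rewirings.*** A *routing* of $H$ assigns weights $\alpha_P\ge0$ to paths of $G$ so that the paths with ends $u,v$ have total weight $H_{uv}$. The *load* of $e\in E$ is $\sum_{P\ni e}\alpha_P$. We call $H$ *$\ell$-supported* if it has a routing on paths of length at most $\ell$ in which each edge $e$ has load at most $w_e$. Such a graph is safe, because a path whose ends are separated by a cut must cross that cut.

***Universality.*** A graph $H^*$ is *$\beta$-universal* for a family of graphs if $L_H\preceq\beta L_{H^*}$ for every member $H$. Each Laplacian eigenvalue of $H^*$ is then at least $1/\beta$ times the corresponding eigenvalue of $H$. Each resistance in $H^*$ is at most $\beta$ times that in $H$.

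***Sparsification.*** We use the theorem of Batson, Spielman and Srivastava (2012). For any weighted graph $H$ on $n$ nodes, one can find deterministically in polynomial time a reweighted subgraph $H'$ with $O(n)$ edges and $\frac12L_H\preceq L_{H'}\preceq L_H$.

## 4 Cascade Races: Universal Mesoscopic Rewiring

A *delay vector* is a map $D:E\to[1,\infty)$ with $\sum_ew_eD_e\le2W$. Write $D(P)=\sum_{e\in P}D_e$, and set
$$\theta_j=n2^{-j},\qquad J=\lceil5\log_2n\rceil .$$
Every path has $D(P)\le 2W\le n^4$, and hence $\theta_JD(P)\le1$.

At scale $j\ge0$, a contagion crosses the edge $e$ in time $\theta_jD_e+1/\ell$. Let $d_j$ be the resulting shortest-path metric, and fix a path $Q_j(x,z)$ attaining $d_j(x,z)$. Define
$$\mu_{x,j}(z)=\frac{e^{-d_j(x,z)}}{Z_j(x)},\qquad Z_j(x)=\sum_{z\in V}e^{-d_j(x,z)} .$$
If every node starts a contagion with an independent standard Gumbel head start, then $\mu_{x,j}$ is the law of the source that reaches $x$ first.

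We link the sources that win a common node at consecutive scales. Let $\delta(z,z')$ be the least delay $D(P)$ of a $z$–$z'$ path of length at most $11\ell\log n$, or $\infty$ if there is none. Form a graph $K_{x,j}$ by letting each ordered pair $z\ne z'$ with $\delta(z,z')<\infty$ add the weight
$$\frac{\mu_{x,j}(z)\,\mu_{x,j+1}(z')}{\theta_j\,\delta(z,z')}\tag{1}$$
to the edge $\{z,z'\}$. For $e=xx'\in E$, put
$$c_j(e)=\min\{1,\theta_jD_e\}\,\mathbf 1\!\left\{\theta_jD_e\ge\tfrac1{2\ell}\right\},\qquad K_e=\sum_{j=0}^{J-1}c_j(e)\,(K_{x,j}+K_{x',j}).$$
Finally, let $H_D=\sum_ew_eK_e$, and route each edge of $H_D$ along a path attaining $\delta$.

> **Cascade Race Rewiring.** Let $\gamma=8\log_2(2\ell)$ and $T=\lceil W\log m\rceil$. For $t=1,\dots,T$:
>
> 1. Let $\rho$ be the probability vector on $E$ with $\rho_e\propto\exp\big(\sum_{t'<t}\operatorname{load}_{t'}(e)/(2\gamma Ww_e)\big)$.
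> 2. Set $D_e=1+W\rho_e/w_e$, build $H_t=H_D$, and record the loads $\operatorname{load}_t(e)$ of its routing.
>
> Return a sparsification of $\frac1{6\gamma T}\sum_tH_t$.

Heavily loaded edges are slowed down, so later races send less weight across them.

### 4.1 Effect on Label Homophily and the Laplacian Spectrum

**Setting.** Given a safe graph $H^*$ and $\varepsilon\in(0,1]$, the rewired graph is $G^*=G+\varepsilon H^*$. Its weighted degrees and cuts are at most $1+\varepsilon$ times those of $G$, and its total weight is at least $W$. Therefore
$$1-h_{G^*}(y)\le(1+\varepsilon)\,(1-h_G(y))\qquad\text{for every labeling }y. \tag{2}$$
Conversely, any graph of total weight $W$ that satisfies (2) becomes safe after division by $1+\varepsilon$. Define
$$\Psi(n,\ell)=\min\{\ell,\ \log n\,\log2\ell\}.$$

**Theorem 4.1 (Universal Mesoscopic Rewiring).** *Let $G$ be connected with weights in $[1,n^2]$, and let $1\le\ell\le n$ be an integer. One can compute deterministically in polynomial time a safe graph $H^*$ with $O(n)$ edges that is $C\Psi(n,\ell)$-universal for all $\ell$-supported graphs. Each edge of $H^*$ joins nodes at most $11\ell\log n$ hops apart in $G$.*

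*Proof.* Appendix A.3 derives this from the next three lemmas, which are proved in Appendices A.1–A.3.

**Lemma 4.2 (Race Kernels).** *Fix a delay vector and $\ell\in[1,\infty]$. Let $M_j(x)=\sum_z\mu_{x,j}(z)D(Q_j(x,z))$. Then:*

1. *$\mu_{x,j}\le e^{2d_j(x,x')}\mu_{x',j}$ pointwise;*
2. *$\mu_{x,j}\{z:d_j(x,z)\ge t\}\le(n-1)e^{-t}$ for $t>0$;*
3. *$\sum_{j\ge0}\theta_jM_j(x)\le2\log n$.*

**Lemma 4.3 (One Round).** *For every delay vector $D$ and $1\le\ell\le n$, the graph $H_D$ is $C\log n$-universal for all $\ell$-supported graphs. With $\gamma=8\log_2(2\ell)$, its routing satisfies*
$$\sum_eD_e\operatorname{load}(e)\le\gamma\sum_ew_eD_e.\tag{3}$$

**Lemma 4.4 (Balancing).** *Run the algorithm above with any $\gamma>0$ and any rule $D\mapsto H_D$ whose routings satisfy (3). Then $\frac1T\sum_t\operatorname{load}_t(e)\le6\gamma w_e$ for every $e$.*

A safe graph need not have a routing with loads at most $w_e$, even along long paths. A variant of the construction handles these competitors too.

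**Theorem 4.5 (Universal Safe Rewiring).** *Let $G$ be connected with weights in $[1,n^2]$. One can compute deterministically in polynomial time a safe graph $H^*$ with $O(n)$ edges that is $C\log^2n$-universal for all safe graphs.*

*Proof.* See Appendix A.4.

Within the safe family, there is thus no need to choose between the spectral gap, the higher eigenvalues, total resistance and individual resistances. One graph is within $O(\log^2n)$ of the optimum for all of them.

**Remark 4.6 (A Faster, Weaker Construction).** Räcke, Shah and Täubig (2014), together with Peng (2016), give a randomized near-linear-time construction of a rooted tree $\mathcal T$ with leaf set $V$ and depth $h=O(\log n)$. The edge above a cluster $U$ has weight $\operatorname{cut}_G(U)$. Each $S\subseteq V$ can be separated from $V\setminus S$ in $\mathcal T$ at cost at most $A\operatorname{cut}_G(S)$, where $A=\operatorname{polylog}n$.

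For a safe graph $H$ and any extension $g$ of $f$ to $\mathcal T$, Cauchy–Schwarz along tree paths gives $\mathcal E_H(f)\le2h\,\mathcal E_{\mathcal T}(g)$. The Schur complement of $\mathcal T$ onto $V$ has energy $\min_g\mathcal E_{\mathcal T}(g)$. After division by $A$, it is therefore safe and $2hA$-universal for all safe graphs. A sparse spectral approximation of it can be found in randomized near-linear time (Durfee et al., 2017). This gives neither locality nor the optimal factor.

#### Case Study: Node Classification and Diffusion Filters

Universality lets us compare $H^*$ with a competitor built from the true labels. Suppose that $y$ has classes $V_1,\dots,V_q$, where $2\le q<n$, and that each class has *expansion* $\phi>0$:
$$\operatorname{cut}_{G[V_a]}(S)\ge\phi\min\{|S|,|V_a\setminus S|\}\qquad\text{for all }S\subseteq V_a .$$
Let the feature matrix $X$ have independent rows $X_u\sim\mathcal N(\mathbf m_{y_u},\sigma^2I_d)$. Suppose the distances between distinct class means lie in $[\Delta,\Delta']$, with $\Delta>0$.

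**Corollary 4.7 (Learnability After Rewiring).** *In this setting, take $H^*$ from Theorem 4.5. Let $\Pi$ be the orthogonal projection onto the $q$ lowest eigenvectors of $L_{G^*}$. Assign each node to the class mean nearest to its row of $\Pi X$. The expected number of errors is at most*
$$\frac{C\log^2n}{\varepsilon}\Big(\frac{\Delta'}{\Delta}\Big)^2\frac{\operatorname{cut}_G(y)}{\phi}+\frac{4qd\sigma^2}{\Delta^2}.$$

*Proof.* See Appendix A.5.

Without rewiring, the same argument needs Cheeger's inequality, and its denominator is quadratic in $\phi$. The next example shows that spectral filters cannot remove this obstruction safely. For even $N\ge4$, the *prism* has $n=2N$ nodes. It consists of two $N$-cycles with edge weight $w=1/(1-\cos(2\pi/N))$, with corresponding nodes joined by unit edges.

**Proposition 4.8 (Spectral Filters Are Not Universal).** *Let $G$ be the prism. Suppose that $H^*$ is safe and $\beta$-universal for all safe graphs, and that $L_{H^*}=g(L_G)$ for some function $g$. Then $\beta\ge n/\pi^2$.*

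*Proof.* See Appendix A.5.

The prism is regular, so this covers weights given by PageRank, heat kernels or walk counts, before any top-$k$ truncation. If the two cycles are the classes, the two lowest eigenvectors of $L_G$ can be chosen to take the same values on both classes. After rewiring, the first term in Corollary 4.7 is only $O(\varepsilon^{-1}\log^2n)$, since $\operatorname{cut}_G(y)=N$ and $\phi=4w/N\ge2N/\pi^2$.

### 4.2 Dependence on the Walk Length $\ell$

**Corollary 4.9 (Resistance After Rewiring).** *Let $G$ be connected with weights in $[1,n^2]$, and let $G^*=G+\varepsilon H^*$.*

1. *Take $H^*$ from Theorem 4.1. Whenever $G$ contains $\kappa$ edge-disjoint paths of length at most $\ell$ from a set $S$ to a node $u\notin S$,*
$$R_{G^*}(S,u)\le\frac{C\,\Psi(n,\ell)}{\varepsilon\kappa}.$$
2. *Take $H^*$ from Theorem 4.5. For all $u\ne v$,*
$$\frac1{(1+\varepsilon)\lambda_G(u,v)}\le R_{G^*}(u,v)\le\frac{C\log^2n}{\varepsilon\,\lambda_G(u,v)}.$$

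*Proof.* See Appendix A.5.

By the path lemma of Chaitanya, Le and Ruiz quoted in Section 1, part 1 applies to every node activated within $\ell$ steps of any threshold-$\kappa$ cascade. For a single such node, a direct shortcut achieves resistance $1/\kappa$. The extra factor is the cost of serving all cascades with one graph, and the next theorem bounds it from below. Let
$$\psi(n,\ell)=\min\Big\{\ell,\ \log n\,\log\Big(2+\frac{\ell}{\log n}\Big)\Big\}.$$

**Theorem 4.10 (Lower Bound for Every Safe Rewiring).** *For all integers $n\ge4$ and $1\le\ell\le n$, there is an unweighted $n$-node tree $G$ with the following property. For every safe graph $H$, some nodes $u,v$ at most $\ell$ hops apart in $G$ satisfy $R_H(u,v)\ge c\,\psi(n,\ell)$. On the $n$-node path, every safe $H$ has a pair with $R_H(u,v)\ge c\log^2n$.*

*Proof.* See Appendix A.6.

The unit edge $uv$ is $\ell$-supported, so on this tree no safe graph is $\beta$-universal for the $\ell$-supported graphs with $\beta<c\,\psi(n,\ell)$. This holds without any limit on density, locality or running time. The optimal worst-case factors are as follows.

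| Competitors | Optimal factor |
|---|---|
| $\ell$-supported, $\ell=O(\log n)$ | $\Theta(\ell)$ |
| $\ell$-supported, $(\log n)^{1+\eta}\le\ell\le n$, fixed $\eta>0$ | $\Theta(\log n\log\ell)$ |
| all safe graphs | $\Theta(\log^2n)$ |

For the remaining values of $\ell$, we have $\Psi/\psi=O(\log\log n)$. In particular, the linear dependence on $\ell$ in the bound $\ell/\kappa$ survives every safe rewiring in the worst case when $\ell=O(\log n)$. It can always be improved when $\ell/(\log n\log\log n)\to\infty$.

## 5 Conclusion

Every connected graph with weights in $[1,n^2]$ has a sparse safe rewiring that is spectrally optimal among safe graphs up to $O(\log^2n)$, and this factor is optimal in the worst case. Against competitors with short-path support, a local rewiring achieves the factor $O(\Psi(n,\ell))$. The guarantees need no redundancy assumption, so they include cycles, grids and bottlenecked graphs.

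**Limitations.** The rewiring preserves homophily in the sense of (2) and is not guaranteed to raise it. No label-free method can raise it for all labelings, because every loopless graph has the same mean homophily under uniformly random labels. The new edges must be weighted. The algorithms attaining the optimal factors are polynomial but far from linear, their constants are large, and we report no experiments. The exact factor for $\ell$ between $\log n$ and $(\log n)^{1+o(1)}$ remains open.

# APPENDIX

## A Proofs of Theoretical Results

### A.1 Proof of Lemma 4.2

The triangle inequality gives
$$e^{-d_j(x,z)}\le e^{d_j(x,x')}e^{-d_j(x',z)},\qquad Z_j(x)\ge e^{-d_j(x,x')}Z_j(x').$$
Dividing proves part 1. Part 2 follows from $Z_j(x)\ge1$.

For part 3, evaluate the path $Q_j(x,z)$ at scale $j+1$:
$$d_{j+1}(x,z)\le d_j(x,z)-\tfrac12\theta_jD(Q_j(x,z)).$$
Jensen's inequality then gives
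$$\frac{Z_{j+1}(x)}{Z_j(x)}\ge\sum_z\mu_{x,j}(z)\,e^{\theta_jD(Q_j(x,z))/2}\ge e^{\theta_jM_j(x)/2}.$$
Multiply over $j$ and use $1\le Z_j(x)\le n$. ∎

### A.2 Proof of Lemma 4.3

**Step 1: The Routing Cost.** For a graph $K$ routed along paths attaining $\delta$,
$$\sum_eD_e\operatorname{load}(e)=\sum_{\{z,z'\}}K_{zz'}\,\delta(z,z'),$$
where the sum runs over the edges of $K$. Call this the cost of $K$. By (1), the cost of $K_{x,j}$ is at most $1/\theta_j$. The cost of $K_e$ is therefore at most $2\sum_jc_j(e)/\theta_j$.

The scales with $\theta_jD_e\ge1$ contribute at most $2D_e$ to $\sum_jc_j(e)/\theta_j$, as a geometric series. At most $\log_2(2\ell)+1$ scales have $1/(2\ell)\le\theta_jD_e<1$, and each contributes $D_e$. So $K_e$ costs at most $2(\log_2(2\ell)+3)D_e\le\gamma D_e$. This proves (3).

**Step 2: A Random Chain.** Fix $f:V\to\mathbb R$ and a path $P=(x_0,\dots,x_k)$ from $u$ to $v$, with $1\le k\le\ell$. Let $t$ be the least index with $\theta_tD(P)\le1$. Since $\theta_0D(P)\ge n$, we have $1\le t\le J$.

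Independently sample $a_j\sim\mu_{u,j}$ for $0\le j\le t$ and $b_j\sim\mu_{v,j}$ for $0\le j<t$. Set $b_t=a_t$. For $0\le j<t$, call $(a_j,a_{j+1})$ and $(b_j,b_{j+1})$ the *steps of scale $j$*.

These steps have laws $\mu_{u,j}\otimes\mu_{u,j+1}$ and $\mu_{v,j}\otimes\mu_{v,j+1}$, except for the step $(b_{t-1},b_t)$. As $d_t(u,v)\le2$, Lemma 4.2(1) bounds the law of that step by
$$\mu_{v,t-1}\otimes\mu_{u,t}\le e^4\,\mu_{v,t-1}\otimes\mu_{v,t}.\tag{4}$$

Assign a walk in $G$ to each step:

- For $(a_j,a_{j+1})$, concatenate $Q_j(u,a_j)$ and $Q_{j+1}(u,a_{j+1})$ at $u$.
- For $(b_j,b_{j+1})$ with $j<t-1$, do the same at $v$.
- For $(b_{t-1},b_t)$, concatenate $Q_{t-1}(v,b_{t-1})$, $P$ and $Q_t(u,a_t)$.

Let $Y$ be the sum, over all steps, of $\theta_j$ times the delay of the assigned walk, where $j$ is the scale of the step. Each term $D(Q_j(u,a_j))$ or $D(Q_j(v,b_j))$ has total coefficient at most $4\theta_j$ in $Y$. The path $P$ contributes $\theta_{t-1}D(P)\le2$. By Lemma 4.2(3),
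$$\mathbb E\,Y\le16\log n+2\le18\log n .$$

**Step 3: A Favorable Event.** Consider three conditions.

- $a_0=u$ and $b_0=v$. Distinct nodes are at $d_0$-distance at least $n$. By Lemma 4.2(2), this fails with probability at most $2(n-1)e^{-n}\le1/8$.
- All $2t+1$ sampled paths $Q_j$ have length at most $5\ell\log n$. We have $d_j(x,z)\ge|Q_j(x,z)|/\ell$ and $2t+1\le2J+1\le7n$. By Lemma 4.2(2), this fails with probability at most $7n\cdot n^{-4}\le1/8$.
- $Y\le72\log n$. By Markov's inequality, this fails with probability at most $1/4$.

All three hold with probability at least $1/2$. When they do, every assigned walk has at most $11\ell\log n$ edges. Each step $(z,z')$ then has finite $\delta(z,z')$, and
$$\sum_{\text{steps}}\theta_j\delta(z,z')\le Y\le72\log n .$$
The steps also join $u$ to $v$. Cauchy–Schwarz gives, on this event,
$$(f(u)-f(v))^2\le72\log n\sum_{\text{steps }(z,z')}\frac{(f(z)-f(z'))^2}{\theta_j\,\delta(z,z')}.$$
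Terms with $z=z'$ or $\delta(z,z')=\infty$ are read as zero. The left side is deterministic and the right side is always nonnegative. Taking expectations and using (1) and (4), we obtain
$$(f(u)-f(v))^2\le144e^4\log n\sum_{j<t}\big(\Phi_j(u)+\Phi_j(v)\big),\qquad\Phi_j(x):=\mathcal E_{K_{x,j}}(f).\tag{5}$$

**Step 4: Charging the Edges of $P$.** Fix $j<t$, so that $\theta_jD(P)>1$. Write $e_h=x_{h-1}x_h$, and let $i$ be least with $\sum_{h\le i}\theta_jD_{e_h}>1$. Then
$$\sum_{h\le i}c_j(e_h)\ge\tfrac12 .$$
Indeed, if one of these edges has $\theta_jD_{e_h}\ge1$, it alone contributes $1$. Otherwise $c_j(e_h)\ge\theta_jD_{e_h}-1/(2\ell)$ for each of the at most $\ell$ edges.

For $h\le i$, the minimality of $i$ gives $d_{j+1}(u,x_{h-1})\le d_j(u,x_{h-1})\le2$. Applying Lemma 4.2(1) to both factors in (1) gives $\Phi_j(u)\le e^8\Phi_j(x_{h-1})$. Hence
$$\Phi_j(u)\le2e^8\sum_{h=1}^kc_j(e_h)\,\Phi_j(x_{h-1}).$$
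The same argument from the other end of $P$ gives
$$\Phi_j(v)\le2e^8\sum_{h=1}^kc_j(e_h)\,\Phi_j(x_h).$$
Substituting into (5),
$$(f(u)-f(v))^2\le288e^{12}\log n\sum_{e\in P}\mathcal E_{K_e}(f).\tag{6}$$

**Step 5: Summing over Paths.** Let $H$ be $\ell$-supported, with routing $(\alpha_P)$. Multiply (6) by $\alpha_P$ and sum over $P$. Each edge $e$ has load at most $w_e$, so
$$\mathcal E_H(f)\le288e^{12}\log n\sum_ew_e\,\mathcal E_{K_e}(f)=288e^{12}\log n\;\mathcal E_{H_D}(f).\qquad∎$$

### A.3 Proofs of Lemma 4.4 and Theorem 4.1

*Proof of Lemma 4.4.* In each round $D_e\ge1$ and $\sum_ew_eD_e=2W$, so $D$ is a delay vector. Inequality (3) reads
$$\sum_e\operatorname{load}_t(e)+W\sum_e\rho_e\frac{\operatorname{load}_t(e)}{w_e}\le2\gamma W .$$
Put $\xi_t(e)=\operatorname{load}_t(e)/(2\gamma Ww_e)$. Since $w_e\ge1$, we get $0\le\xi_t(e)\le1$ and $\sum_e\rho_e\xi_t(e)\le1/W$.

The potential $\sum_e\exp(\sum_{t'\le t}\xi_{t'}(e))$ starts at $m$. Because $e^\xi\le1+2\xi$ on $[0,1]$, it grows by a factor at most $1+2/W$ per round. Therefore
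$$\sum_{t\le T}\xi_t(e)\le\log m+\frac{2T}W\le\frac{3T}W .$$
Multiplying by $2\gamma Ww_e/T$ proves the claim. ∎

*Proof of Theorem 4.1.* Cauchy–Schwarz along each path of a routing gives $L_H\preceq\ell L_G$ for every $\ell$-supported $H$. If $\Psi(n,\ell)=\ell$, a sparsification of $G$ therefore has all the stated properties.

Otherwise, run the algorithm. By Lemma 4.3, each $H_t$ is $C\log n$-universal, and so is their average. By Lemma 4.4, the graph $\frac1{6\gamma T}\sum_tH_t$ is $(11\ell\log n)$-supported, and hence safe. It is $6\gamma C\log n$-universal, and $\gamma=O(\log2\ell)$. Sparsification preserves safety, creates no new edges and at most doubles the factor.

There are $O(n^4\log n)$ rounds. Each consists of shortest-path computations, hop-bounded Bellman–Ford computations and sums with polynomially many terms. ∎

### A.4 Proof of Theorem 4.5

Fix a delay vector $D$ and use the races with $\ell=\infty$. In this proof, $\delta$ is the unrestricted shortest-path metric of $D$, so $d_j=\theta_j\delta$.

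**Step 1: A Telescoping Identity.** Let $\nu_{x,-1}$ be the point mass at $x$. Let $\nu_{x,j}=\mu_{x,j}$ for $0\le j\le J$, and let $\nu_{x,J+1}$ be uniform on $V$. For $-1\le j\le J$, put $p_{x,j}=\nu_{x,j}\otimes\nu_{x,j+1}$. If $\bar f$ is the mean of $f$, then
$$f(x)-\bar f=\sum_{j=-1}^J\sum_{z\ne z'}p_{x,j}(z,z')\,(f(z)-f(z')).\tag{7}$$
For $j<J$, bound $\delta(z,z')$ by $\delta(x,z)+\delta(x,z')$. For $j=J$, use $\theta_J\delta(z,z')\le1$. Lemma 4.2(3) then gives
$$\sum_{j=-1}^J\theta_j\sum_{z,z'}p_{x,j}(z,z')\,\delta(z,z')\le3\sum_{j\ge0}\theta_jM_j(x)+1\le7\log n.\tag{8}$$

**Step 2: Domination.** Subtract (7) at $v$ from (7) at $u$. Apply Cauchy–Schwarz, then $|p_{u,j}-p_{v,j}|\le p_{u,j}+p_{v,j}$ and (8):
$$(f(u)-f(v))^2\le14\log n\sum_j\sum_{z\ne z'}\big|p_{u,j}(z,z')-p_{v,j}(z,z')\big|\,\frac{(f(z)-f(z'))^2}{\theta_j\,\delta(z,z')}.\tag{9}$$
For every safe $H$ and every $g:V\to\mathbb R$,
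$$\sum_{\{u,v\}}H_{uv}|g(u)-g(v)|=\int_{\mathbb R}\operatorname{cut}_H(\{g>s\})\,ds\le\sum_{xx'\in E}w_{xx'}|g(x)-g(x')|.\tag{10}$$
Define $H_D$ by letting each ordered pair $z\ne z'$ add to $\{z,z'\}$ the weight
$$\sum_{xx'\in E}w_{xx'}\sum_{j=-1}^J\frac{|p_{x,j}(z,z')-p_{x',j}(z,z')|}{\theta_j\,\delta(z,z')}.$$
Sum (9) with weights $H_{uv}$, and apply (10) to each function $x\mapsto p_{x,j}(z,z')$. This gives $L_H\preceq14\log n\,L_{H_D}$ for every safe $H$.

**Step 3: The Routing Cost.** Let $e=xx'$. For $0\le j\le J$, Lemma 4.2(1) gives
$$\|\nu_{x,j}-\nu_{x',j}\|_1\le2(1-e^{-2\theta_jD_e})\le4\theta_jD_e.$$
The bound $4\theta_jD_e$ is trivial for $j=-1$ and $j=J+1$. For the product measures it follows that
$$\|p_{x,j}-p_{x',j}\|_1\le4(\theta_j+\theta_{j+1})D_e=6\theta_jD_e .$$
Routing $H_D$ along shortest paths therefore satisfies (3) with $\gamma=6(J+2)=O(\log n)$.

Now apply Lemma 4.4 with this rule and this $\gamma$, and sparsify. As in Appendix A.3, the output is safe, has $O(n)$ edges and is computed in polynomial time. Its universality factor is at most $2\cdot6\gamma\cdot14\log n=O(\log^2n)$. ∎

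### A.5 Proofs of Corollary 4.7, Proposition 4.8 and Corollary 4.9

*Proof of Corollary 4.7.* Let $H$ give weight $\phi/|V_a|$ to each pair inside each class $V_a$. By the expansion assumption,
$$\operatorname{cut}_H(S)=\sum_a\phi\,\frac{|V_a\cap S|\,|V_a\setminus S|}{|V_a|}\le\sum_a\operatorname{cut}_{G[V_a]}(V_a\cap S)\le\operatorname{cut}_G(S),$$
so $H$ is safe. The matrix $L_H$ has $q$ zero eigenvalues, and all its other eigenvalues equal $\phi$. By Theorem 4.5, the $(q+1)$-st smallest eigenvalue of $L_{G^*}$ is at least $\varepsilon\phi/(C\log^2n)$.

The rest is the usual eigenspace argument, as in Peng, Sun and Zanetti (2015). Let $\bar X=\mathbb EX$. Then
$$\operatorname{tr}(\bar X^\top L_{G^*}\bar X)\le\Delta'^2\operatorname{cut}_{G^*}(y)\le2\Delta'^2\operatorname{cut}_G(y).$$
Since $\Pi$ has rank $q$ and does not depend on the features,
$$\mathbb E\|\Pi X-\bar X\|_F^2=\|(I-\Pi)\bar X\|_F^2+qd\sigma^2\le\frac{2C\log^2n\;\Delta'^2\operatorname{cut}_G(y)}{\varepsilon\phi}+qd\sigma^2 .$$
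Each misclassified node contributes at least $\Delta^2/4$ to $\|\Pi X-\bar X\|_F^2$. ∎

*Proof of Proposition 4.8.* The cycle weight satisfies $\max\{1,N^2/(2\pi^2)\}\le w\le N^2/8$. Index the nodes by $(i,b)\in\mathbb Z_N\times\{0,1\}$. Both $\chi(i,b)=(-1)^b$ and $f(i,b)=\cos(2\pi i/N)$ are eigenvectors of $L_G$ with eigenvalue $2$. The function $(1+\chi)/2$ is the indicator of one cycle, so safety forces $g(2)\le2$. Hence $\mathcal E_{H^*}(f)\le2\|f\|^2$.

Let $H$ join the antipodal nodes of each cycle with weight $4w/N$. Routing half of this weight along each arc gives every cycle edge load $w$, so $H$ is safe. Moreover, $L_Hf=(8w/N)f$. Thus $\beta\ge4w/N\ge n/\pi^2$. ∎

*Proof of Corollary 4.9.* For part 1, let $H$ have one unit edge between the ends of each of the $\kappa$ paths. It is $\ell$-supported because $w_e\ge1$. If $f|_S=0$ and $f(u)=1$, then $\mathcal E_H(f)=\kappa$. Theorem 4.1 gives $\mathcal E_{G^*}(f)\ge\varepsilon\kappa/(C\Psi(n,\ell))$.

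For part 2, the single edge $uv$ of weight $\lambda_G(u,v)$ is safe, so Theorem 4.5 gives the upper bound. Testing with the indicator of a minimum $u$–$v$ cut gives the lower bound. ∎

### A.6 Proof of Theorem 4.10

**Step 1: The Tree.** Fix integers $s\ge2$ and $k\ge1$. The nodes are the words over $[s]$ of length at most $k$, and the root is the empty word $\varnothing$. For each word $a$ of length $t-1<k$, include the path $a,a1,a2,\dots,as$. Call it the *spine* of $a$, and say that its edges have *level* $t$. There are $s^t$ edges of level $t$. The tree has at most $2s^k$ nodes, all within $ks$ hops of the root.

Let $\operatorname{pos}_a(x)=i$ if $ai$ is a prefix of $x$, and let $\operatorname{pos}_a(x)=0$ if there is no such $i$. The tree path from $x$ to $x'$ uses exactly $|\operatorname{pos}_a(x)-\operatorname{pos}_a(x')|$ edges of the spine of $a$. To reach exactly $n$ nodes, attach extra leaves to the root, and set $\operatorname{pos}_a=0$ on them for every $a$.

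**Step 2: Test Functions on a Spine.** For $i\in[s]$ and $0\le b\le s$, let
$$g_i(b)=\sum_{r=1}^b\frac1{i-r+1/2}.$$
The sequences $\big(1/(i-r+1/2)\big)_{i\in\mathbb Z}$ have squared norm $\pi^2$. They are orthogonal for distinct $r$, by partial fractions and telescoping. Hence
$$\sum_{i=1}^s(g_i(b)-g_i(b'))^2\le\pi^2|b-b'|.\tag{11}$$
Also $g_i(i)\ge2+\sum_{r=2}^i1/r\ge1+\log i$. Since $\log s!\ge s\log s-s$,
$$\frac1s\sum_{i=1}^sg_i(i)\ge\log s.\tag{12}$$

**Step 3: Test Functions on the Tree.** Choose $\omega=(i_1,\dots,i_k)\in[s]^k$ uniformly, and define
$$f_\omega(x)=\sum_{t=1}^kg_{i_t}\big(\operatorname{pos}_{i_1\dots i_{t-1}}(x)\big).$$
Then $f_\omega(\varnothing)=0$, and $\mathbb Ef_\omega(\omega)\ge k\log s$ by (12).

Fix nodes $x,x'$, and let $N_t$ count the level-$t$ edges on the path between them. By (11), the $t$-th summand of $f_\omega(x)-f_\omega(x')$ has second moment at most $\pi^2s^{-t}N_t$. The path uses at most two spines of each level, so $N_t\le2s$. If $t_0$ is the least level with $N_{t_0}\ge1$, then
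$$\sum_t\sqrt{s^{-t}N_t}\le\sqrt{s^{-t_0}N_{t_0}}+\frac{\sqrt{2s^{-t_0}}}{1-s^{-1/2}}\le6\sqrt{s^{-t_0}N_{t_0}} .$$
Minkowski's inequality now gives
$$\mathbb E\,(f_\omega(x)-f_\omega(x'))^2\le36\pi^2\sum_ts^{-t}N_t.\tag{13}$$
This also holds when every $N_t$ is zero.

**Step 4: The Resistance Bound.** Let $H$ be safe. The cut defined by each tree edge has $H$-weight at most $1$. Summing (13) with weights $H_{xx'}$ therefore gives
$$\mathbb E\,\mathcal E_H(f_\omega)\le36\pi^2\sum_{t=1}^ks^{-t}s^t=36\pi^2k .$$
Let $R=\max_\omega R_H(\varnothing,\omega)$, which we may assume is finite. By the definition of resistance, $f_\omega(\omega)^2\le R\,\mathcal E_H(f_\omega)$. Taking expectations and using Jensen's inequality,
$$R\ge\frac{k\log^2s}{36\pi^2}.\tag{14}$$
The choice $k=1$, $s=n-1$ proves the statement about the path.

**Step 5: Choice of Parameters.** Let $N=\log_2n\ge2$.

- If $\ell=1$, take any tree. The cut defined by an edge $uv$ shows that $R_H(u,v)\ge1$.
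- If $2\le\ell\le2N$, take $s=2$ and $k=\max\{1,\lfloor\ell/4\rfloor\}$. Then $ks\le\ell$ and $2s^k\le2\sqrt n\le n$. Since $k\ge\ell/8$, inequality (14) gives $R\ge c\ell$.
- If $2N<\ell\le n$, take $s=\lfloor\ell/N\rfloor\ge2$ and $k=\max\{1,\lfloor\log n/(2\log s)\rfloor\}$. Then $ks\le Ns\le\ell$. The tree has $s+1\le n$ nodes if $k=1$, and at most $2\sqrt n\le n$ nodes otherwise. We have $k\ge\log n/(4\log s)$ and $2+\ell/\log n\le2+3s\le s^3$. So (14) gives $R\ge c\log n\,\log(2+\ell/\log n)$.

In every case some pair at most $\ell$ hops apart has resistance at least $c\,\psi(n,\ell)$. ∎
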